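# Global optimization without ever losing to random search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LIPO algorithm of Malherbe and Vayatis is at least as good as Pure Random Search, in the stochastic order, on every $k$-Lipschitz function and for every budget. We ask how much freedom this guarantee leaves: how many of its first $n$ evaluations can an algorithm hand over to an arbitrary heuristic and still keep it? For a function $f$ on $[0,1]^d$ with no plateau at its maximum, we show that the answer is
$$n\int\min\{1,\theta_n(x)\}^{\frac1{d+1}}\,dx,\qquad \theta_n(x)=n\Big(\frac{\max f-f(x)}{k}\Big)^d,$$
up to factors polynomial in $d$, once this number is large. The rejections of LIPO only account for $O(n\int\theta_n)$. A single algorithm, FreeLIPO, attains the optimal order on all such functions. Its first free evaluation comes after order $k^{d/(d+2)}$ steps, where LIPO needs at least order $k^{d/2}$. It can also maximize sharp concave functions with a budget polynomial in $d$, whereas LIPO coincides with random search for exponentially many steps.

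## 1. Introduction

Pure Random Search (PRS) is the usual baseline of black-box optimization, and the least one may want from a more elaborate method is that it does no worse (Hendrix and Lančinskas, 2015). Malherbe and Vayatis (2017) proved that their LIPO algorithm meets this requirement in a strong sense: on every $k$-Lipschitz function and after any number of evaluations, its best value stochastically dominates that of PRS. LIPO achieves this by being very cautious. It draws uniform candidates and discards one only when the data prove that it is not a maximizer. Local and model-based methods are much faster on well-behaved functions, but any evaluation they request may be wasted. In this work, we ask (i) how many evaluations an algorithm can afford to waste without losing to PRS on any $k$-Lipschitz function, and (ii) whether discarding provably useless points is the best way to earn them.

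We answer the first question function by function, up to a factor of order $d^4$. The answer to the second is negative. Where LIPO frees at most a fraction of order $\theta$ of the budget, the optimal fraction is of order $\theta^{1/(d+1)}$. This root is what makes polynomial budgets possible in high dimension.

Section 2 sets up the problem and bounds the savings of any method. Section 3 shows how to earn one free evaluation. Section 4 builds the FreeLIPO algorithm on this procedure, analyzes it and compares it with earlier work. The proofs are in the Appendix.

## 2. Setup and preliminary results

### 2.1 Setup and notations

**Setup.** We maximize an unknown function $f$ on $\mathcal X=[0,1]^d$ from noiseless evaluations. A constant $k>0$ is given, and $\mathrm{Lip}(k)$ denotes the class of $k$-Lipschitz functions for the Euclidean norm.

**Definition 1 (Schedule).** A schedule is a sequential randomized procedure which, at each step and depending on the past, either evaluates $f$ at a point or declares the step *free*. We write $M_n$ for the best value observed and $F_n$ for the number of free steps during the first $n$ steps. An algorithm is a schedule with no free steps.

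**Definition 2 (Dominance).** A schedule is *$k$-dominant* if, for all $f\in\mathrm{Lip}(k)$, $n\ge1$ and $y\in\mathbb R$,
$$\mathbb P(M_n<y)\le\mu(f<y)^n,$$
where $\mu$ is the Lebesgue measure.

The right-hand side is the probability that PRS stays below $y$ after $n$ evaluations. A dominant schedule must therefore match PRS although its free steps count against its budget. These steps can be given to any other optimizer, which we call the *guest*. Whatever the guest does, the resulting algorithm is $k$-dominant.

**Notations.** Let $\Delta(x)=\max f-f(x)$ and $\sigma=\max\Delta$, and let $k_f$ be the smallest Lipschitz constant of $f$. Cubes are closed and axis-parallel, and $\Delta_Q=\max_Q\Delta$. The letters $c,C$ denote positive absolute constants which may change from line to line. For real $n>0$, we set
$$\theta_n(x)=n\Big(\frac{\Delta(x)}k\Big)^d,\qquad\bar\theta_n=n\Big(\frac\sigma k\Big)^d,\qquad\Phi_n=n\int_{\mathcal X}\min\{1,\theta_n(x)\}^{\frac1{d+1}}dx .$$
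Some results use the following mild assumption.

**Condition 1 (No plateau).** The function $f$ is Lipschitz and its set of maximizers has measure zero.

### 2.2 Preliminary results

**What LIPO saves.** LIPO draws independent uniform candidates and rejects a candidate $x$ when
$$\min_i\big(f(X_i)+k\|x-X_i\|\big)<\max_if(X_i),$$
where the $X_i$ are the points already evaluated. Count each candidate as a step and each rejection as a free step. A rejected candidate is never a record, so this is a $k$-dominant schedule.

**Proposition 3 (Free steps of LIPO).** For every $f\in\mathrm{Lip}(k)$ and $n\ge1$, LIPO satisfies
$$\mathbb EF_n\le3n\int_{\mathcal X}\theta_n(x)\,dx\qquad\text{and}\qquad\mathbb P(F_n>0)\le2n^2e^{-d/72}.$$

The first bound is the volume argument of Serré et al. (2024). The second shows that LIPO and PRS evaluate the same points for exponentially many steps, whatever the function.

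**What any schedule can save.** A bump could be hidden in any cube, so a dominant schedule has to visit every cube almost as often as PRS does.

**Lemma 4 (Compulsory visits).** Run a $k$-dominant schedule on $f\in\mathrm{Lip}(k)$, and let $Q\subseteq\mathcal X$ be a cube of side $r$. The probability that $f$ is evaluated in the interior of $Q$ during the first $n$ steps is at least
$$nr^d\Big(1-\frac{2d\Delta_Q}{kr}-\frac{nr^d}2\Big).$$

Balancing the two error terms produces the exponent $1/(d+1)$.

**Theorem 5 (Upper bound).** Consider any $k$-dominant schedule and any non-constant $f\in\mathrm{Lip}(k)$.

1. For every $n\ge1$ and every Borel set $S\subseteq\mathcal X$, possibly empty,
$$\mathbb E\big[F_n+\#\{\text{evaluations in }S\text{ up to step }n\}\big]\le n\mu(S^r)+5d\,n\,\bar\theta_n^{\frac1{d+1}},$$
where $S^r$ is the set of points of $\mathcal X$ within $\ell_\infty$-distance $r=(\sigma/(kn))^{1/(d+1)}$ of $S$.
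2. Under Condition 1, there is an $n_0$ depending only on $f$ such that, for all $n\ge n_0$,
$$\mathbb EF_n\le6d\,\Phi_n .$$

Lemma 4 also shows that a bound on the Lipschitz constant is indispensable.

**Corollary 6 (Unknown constant).** Suppose that a schedule is $k$-dominant for every $k$. Then, on every Lipschitz function, the expected number of evaluations in a Borel set $S$ up to step $n$ equals $n\mu(S)$. In particular, $F_n=0$ almost surely and $\mathbb P(M_n\ge y)\le n\mu(f\ge y)$.

The rest of the paper shows that Theorem 5 gives the right order.

## 3. Earning one free evaluation

### 3.1 The Block procedure

The procedure works in a cube $Q$ of side $r$, at a resolution $J\ge1$, with a reference value $M$. An evaluation raises an *alarm* if its value exceeds
$$M-kr2^{1-J}.$$
Thus a point which raises no alarm is at distance more than $r2^{1-J}$ from every point whose value exceeds $M$.

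We describe the procedure in coordinates where $Q=[0,1]^d$. The *cells of level $j$* are the $2^{jd}$ dyadic cubes of side $2^{-j}$. A *local move* from $x$ picks a coordinate and a sign uniformly at random. That coordinate of $x$ lies in a dyadic interval of length $2^{-J}$, and it is replaced by a uniform point of the adjacent interval on the chosen side. If there is no such interval, $x$ is left unchanged.

> **Block$(Q,J,M)$.** Set $j_0=\lfloor 2J/(d+2)\rfloor$, $R=2^{J-j_0}$ and $N=24d^3R+1$.
>
> **1. Sweeps.** For each $j=j_0,\dots,J-1$, repeat six times: draw $N_j=\min\{2^{jd},2^{J-j}+1\}$ cells of level $j$ uniformly without replacement, and evaluate $f$ at a uniform point of each.
>
> **2. Pair.** Evaluate $f$ at a uniform point $X$. If it raises an alarm, evaluate $f$ at another uniform point. Otherwise, evaluate $f$ at a uniform point outside the cube containing $X$ in the grid of side $2^{-J}/d$.
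>
> **3. Watch.** For $2N+1$ steps, evaluate $f$ at independent uniform points, with two exceptions.
> - If the first alarm of the watch comes at a step $i$ with $N<i\le2N$, then step $i+1$ evaluates a local move from the point which raised it.
> - If the first $2N$ steps of the watch raise no alarm, then the last step is **free**.

All the sweeps, the pair and the watch use independent randomness. Note that $j_0\le J-1$, so $R\ge2$. Since $\sum_jN_j\le3R-2$, the length $T_J$ of a block, which is deterministic, satisfies
$$T_J\le66d^3R\le132\,d^3\,2^{\frac{Jd}{d+2}}.\tag{1}$$

### 3.2 Analysis

The next result is the main step of the paper. Although a block may skip a step or waste one on a local move, it is at no time behind PRS.

**Proposition 7 (Blocks are dominant).** Let $f\in\mathrm{Lip}(k)$, $y>M$ and $b=\mu(Q\cap\{f<y\})/\mu(Q)$. For every $t\le T_J$, the probability that the first $t$ steps of Block$(Q,J,M)$ observe no value of at least $y$ is at most $b^t$.

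**Remark (Origin of the exponent).** The following heuristic explains the design. Let $w=2^{-J}$, and imagine that $\{f\ge y\}$ consists of a few balls of radius $\rho\ge w$. Sampling $n$ cells of size $\rho$ without replacement is worth about $n^2\rho^d$ additional uniform points. A local move after an alarm turns near misses into hits, which is worth about $nw/\rho$ additional points. The first gain is useful for large balls and the second for small ones. Their sum exceeds one for every $\rho$ once $n\gtrsim w^{-d/(d+2)}$.

The proof has to deal with arbitrary level sets, and with false alarms, each of which wastes a local move. The first half of the watch makes a local move exponentially unlikely when alarms are frequent. The finer sweeps and the pair pay for the remaining risk.

## 4. Earning the optimal number of free evaluations

### 4.1 The FreeLIPO algorithm

A *stage* is specified by a duration, a value $M$ already observed, and a finite family of pairs $(Q,J)$ whose cubes have disjoint interiors. At each step, it draws a uniform point $U$ of $\mathcal X$. If $U$ lies in the interior of one of the cubes $Q$, the stage performs the next step of Block$(Q,J,M)$, starting an independent copy whenever the previous one has ended. Otherwise, it evaluates $f(U)$.

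> **FreeLIPO.** Input: $k$. For $t=2,4,8,\dots$, run the following epoch of $3t$ steps.
>
> **1. Pilot.** Evaluate $f$ at $t$ independent uniform points $X_i$. Set
> $$M=\max_if(X_i),\qquad\hat k=\max_{i\ne j}\frac{|f(X_i)-f(X_j)|}{\|X_i-X_j\|},\qquad UB(x)=\min_i\big(f(X_i)+2\hat k\|x-X_i\|\big).$$
>
> **2. Local stage.** Call a pair $(Q,J)$, with $Q\subseteq\mathcal X$ of side $r$, *affordable* if
> $$\max_QUB\le M-kr2^{1-J}\qquad\text{and}\qquad tr^d\ge2T_J.$$
> Run a stage of $t$ steps on a largest family of affordable pairs with disjoint interiors.
>
> **3. Global stages.** For $J=1,2,\dots$, run a stage of $\lfloor t/(J(J+1))\rfloor$ steps on the single pair $(\mathcal X,J)$. Complete to $t$ steps with uniform evaluations.

To make the second step unambiguous, we use cubes with rational vertices and take the first family of maximal cardinality in a fixed enumeration. The cardinality is at most $t$. The estimate $\hat k$ is the maximal slope used by AdaLIPO, the adaptive variant of LIPO. Here it only predicts where alarms will not occur, so dominance does not depend on its accuracy.

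### 4.2 Convergence analysis

**Proposition 8 (Faster than pure random search).** FreeLIPO is $k$-dominant.

Our main result matches the upper bound of Theorem 5 on every function satisfying Condition 1.

**Theorem 9 (Optimal number of free steps).** Let $f$ satisfy Condition 1 and let $\delta\in(0,1)$. There is a number $\Phi^\star$, depending only on $f$ and $\delta$, with the following property. For all $k\ge k_f$ and all $n$ such that $\Phi_n\ge\Phi^\star$, FreeLIPO satisfies, with probability at least $1-\delta$,
$$F_n\ge c\,d^{-3}\,\Phi_n .$$

We can now quantify the delay that dominance imposes on a fast method when $k$ is a conservative bound.

**Corollary 10 (Price of dominance).** Let $f$ satisfy Condition 1, and let $k\ge k_f$, $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, FreeLIPO completes $m$ evaluations of any guest within
$$C_{f,\delta}\Big(m+m^{\frac{d+1}{d+2}}k^{\frac d{d+2}}\Big)$$
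steps. If $f$ is affine with a unique maximizer, then the smallest budget with which a $k$-dominant algorithm can evaluate this maximizer with probability at least $1/2$ is $\Theta(k^{d/(d+2)})$ as $k\to\infty$.

The threshold $\Phi^\star$ may be very large in high dimension. Under the next condition, all quantities are polynomial.

**Condition 2 (Sharp concavity).** The function $f$ is concave, and $\Delta(x)\ge c_1\|x-x^\star\|$ on $\mathcal X$ for some maximizer $x^\star$ and some $c_1>0$.

The inequality is the case $\kappa=1$ of the condition under which Malherbe and Vayatis (2017) obtain fast rates. As a guest, we use the method of Protasov (1996). For any $\varepsilon\in(0,1/2)$, it maximizes a continuous concave function on a convex body to within $\varepsilon\sigma$, using $O(d^2\ln(d+1)\ln(1/\varepsilon))$ exact evaluations (see also Kerger, 2026). We run it successively with $\varepsilon=2^{-2^i}$, $i\ge1$, and evaluate each output.

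**Theorem 11 (Fast rates in high dimension).** Let $f\in\mathrm{Lip}(k)$ satisfy Condition 2. Set $K=k/c_1$ and $\Lambda=Cd^4K\ln^2(2dK)$. For every $n\ge\Lambda$, with probability at least $1-2e^{-n/\Lambda}$, FreeLIPO has $F_n\ge n/\Lambda$. On this event, the algorithm obtained with the above guest satisfies
$$\max_{x\in\mathcal X}f(x)-\max_{i\le n}f(X_i)\le2\sigma\exp\Big(-\frac{c\,n}{d^6K\ln^3(2dK)}\Big).$$

This algorithm knows neither $c_1$ nor whether $f$ is concave, and it dominates PRS on the whole of $\mathrm{Lip}(k)$.

### 4.3 Examples

The three examples of Malherbe and Vayatis (2017) all satisfy Condition 2.

**Sphere function.** For $f(x)=-\|x-x^\star\|$, we have $K=k$. When $k=1$, Theorem 11 halves the error bound every $O(d^6\ln^3(2d))$ evaluations. In contrast, a ball of radius $\sqrt d/10$ has volume at most $2^{-d}$. By Proposition 3, LIPO therefore reaches the modest accuracy $\sqrt d/10$ within $n$ evaluations with probability at most $2n^2e^{-d/72}+n2^{-d}$.

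**Linear slope.** For $f(x)=\langle w,x\rangle$ with non-zero weights, we have $K=k/\min_i|w_i|$. A guest which spends $d+1$ evaluations to identify $w$ finds the exact maximizer, with high probability, within a total budget of $O(d^5K\ln^2(2dK))$.

**Largest coordinate.** For $f(x)=-\|x-x^\star\|_\infty$, we have $K=k\sqrt d$, and the budget is again polynomial.

### 4.4 Comparison with existing works

**Algorithms.** Stratified sampling dominates PRS at a fixed budget on every measurable function (Ermakov, Zhigljavsky and Kondratovich, 1988; Goldstein, Rinott and Scarsini, 2011). Our sweeps use a quantitative form of this effect. By Corollary 6, it cannot produce a free step on its own. The ECP algorithms (Fourati et al., 2025a,b) use the rejection rule of LIPO with a growing constant, and they are compared with PRS after an initial phase. Restarting local moves from high values is familiar in rare-event simulation (Au and Beck, 2001). One can of course give a fixed fraction of the budget to a guest and the rest to PRS, but this only guarantees the performance of PRS with a smaller budget.

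**Results.** For $\kappa=1$, the fast rate of Malherbe and Vayatis (2017) needs of the order of $(16K\sqrt d)^d$ evaluations to halve the error bound, without assuming concavity. Instance-dependent bounds are known for the Piyavskii algorithm (Bouttier et al., 2020) and for certified optimization, whose cost is governed by $k^d\int(\Delta+\varepsilon)^{-d}$ (Bachoc, Cesari and Gerchinovitz, 2021; Zhao, 2026). The hidden bump in Lemma 4 is the standard device of such lower bounds, as in Bull (2011). These works do not consider dominance. We know of no earlier bound on its price, and of no earlier dominant algorithm with a polynomial budget on the examples above.

| | LIPO | FreeLIPO | Any $k$-dominant schedule |
|---|---|---|---|
| Free steps among the first $n$ | $\le3n\int\theta_n$ | $\ge cd^{-3}\Phi_n$ | $\le6d\,\Phi_n$ |
| First free step, as $k\to\infty$ | $\Omega(k^{d/2})$ | $O(k^{d/(d+2)})$ | $\Omega(k^{d/(d+2)})$ |
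| Budget for the sphere function, $k=1$, accuracy $\sqrt d/10$ | $e^{\Omega(d)}$ | $O(d^6\ln^3(2d))$ | – |

*Table 1: Summary of the results, under the assumptions of the corresponding statements.*

## 5. Conclusion

We have determined how many evaluations can be spared without ever losing to random search. The optimal fraction is the $(d+1)$-th root of the quantity which limits rejection sampling, and this is enough to reconcile exact dominance with polynomial budgets. Our results concern the number of evaluations on a cube. The constants are large, and we make no claim about running time or empirical performance. The gap of order $d^4$ between Theorems 5 and 9 remains open.

## Appendix A. Preliminary results

The first lemma sharpens Maclaurin's inequality. It uses the differentiation argument from the classical proof of Newton's inequalities (Hardy, Littlewood and Pólya, 1952).

**Lemma 12 (Sampling without replacement).** Let $b_1,\dots,b_L\ge0$, with $L\ge2$, have mean $b>0$ and variance $V=L^{-1}\sum_i(b_i-b)^2$. For $1\le m\le L$, let $E_m$ be the expected product of $m$ of these numbers drawn without replacement. Then
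$$E_m\le b^m\Big(1+\frac{m(m-1)V}{3(L-1)b^2}\Big)^{-1}.$$

*Proof.* Differentiate $\prod_i(z-b_i)=\sum_j(-1)^j\binom LjE_jz^{L-j}$ exactly $L-m$ times. The result is a multiple of $\sum_{j\le m}(-1)^j\binom mjE_jz^{m-j}$. By Rolle's theorem, it has real roots $z_1,\dots,z_m\ge0$. Reading off the coefficients gives
$$\prod_iz_i=E_m,\qquad\sum_iz_i=mb,\qquad\sum_i(z_i-b)^2=m(m-1)(b^2-E_2).$$
The case $m=L$ shows that $b^2-E_2=V/(L-1)$.

We may assume $E_m>0$. Put $\lambda_i=z_i/b-1$ and $s=(\sum_i\lambda_i^2)^{1/2}$, so that the claim reads $E_m/b^m\le(1+s^2/3)^{-1}$. The function
$$h(\lambda)=\frac{\lambda-\ln(1+\lambda)}{\lambda^2}=\int_0^1\frac{v\,dv}{1+\lambda v}$$
decreases on $(-1,\infty)$. Since $\sum_i\lambda_i=0$ and $\lambda_i\le s$,
$$E_m/b^m=\exp\Big(-\sum_i\lambda_i^2h(\lambda_i)\Big)\le e^{-s^2h(s)}=(1+s)e^{-s}.$$
Finally, expanding $e^s$ to order four gives $e^s-(1+s)(1+s^2/3)\ge s^2(s-2)^2/24\ge0$. $\square$

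For a measurable $A\subseteq[0,1]^d$ with $a=\mu(A)\in(0,1)$ and $b=1-a$, we define two quantities.

- Let $\vartheta_j\,ab$ be the variance of the density of $A$ in a uniformly chosen cell of level $j$. In particular, $\vartheta_0=0$.
- Let $\gamma\,ab=\mathbb P(X\notin A,\,X'\in A)$, where $X$ is uniform and $X'$ is a local move from $X$ at resolution $J$.

**Lemma 13 (Isoperimetry).** For $0\le j\le J-1$,
$$\gamma\ge\frac{2^{j-J}}{2d}(1-\vartheta_j).$$

*Proof.* First let $d=1$, and call *atoms* the dyadic intervals of length $2^{-J}$. Let $D(s,s')$ be the probability that $\mathbf 1_A$ differs at two independent uniform points of the atoms $s$ and $s'$. The pair $(X,X')$ is exchangeable, so
$$\mathbb P(X\notin A,\,X'\in A)=2^{-J-1}\sum_sD(s,s+1).$$
Let $I$ be an interval of level $j$, which contains at least two atoms. Let $a_I$ be the density of $A$ in $I$, and let $\Sigma_I$ be the sum of $D(s,s+1)$ over adjacent atoms of $I$. For atoms of $I$, the triangle inequality gives $D(s,s')\le\Sigma_I$ if $s\ne s'$, and $D(s,s)\le2\Sigma_I$. The average of $D$ over pairs of atoms of $I$ is $2a_I(1-a_I)$, hence $a_I(1-a_I)\le\Sigma_I$. Therefore
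$$2^{-j}\sum_Ia_I(1-a_I)\le2^{J-j+1}\,\mathbb P(X\notin A,\,X'\in A).\tag{2}$$

In dimension $d$, the mean conditional variance of $\mathbf 1_A$ given the cell of level $j$ is $(1-\vartheta_j)ab$. Apply the Efron–Stein inequality in each cell (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). It bounds this quantity by the sum, over the $d$ directions, of the left-hand side of (2) averaged over the lines in that direction. A local move picks each direction with probability $1/d$, so $(1-\vartheta_j)ab\le2^{J-j+1}d\,\gamma ab$. $\square$

Finally, let $\psi(s)=\min\{1,\max(s,0)\}^{d/(d+1)}$ and
$$I(\lambda,\varepsilon)=\int_{\mathcal X}\psi\big(\lambda(\Delta(x)+\varepsilon)\big)\,dx,\qquad\text{so that}\qquad\Phi_n=n\,I(n^{1/d}/k,\,0).$$
On $(0,\infty)$, $\psi$ is nondecreasing and $\psi(s)/s$ is nonincreasing.

**Lemma 14.** Under Condition 1, $I(\lambda,\varepsilon)/I(\lambda,0)\to1$ as $\varepsilon\to0$, uniformly in $\lambda>0$.

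*Proof.* Let $|\varepsilon|\le s\le\sigma/4$. Where $\Delta\ge s$, the two integrands differ by at most $(|\varepsilon|/s)\psi(\lambda\Delta)$. Where $\Delta<s$, both lie in $[0,\psi(\lambda\sigma/2)]$. Since $I(\lambda,0)\ge\mu(\Delta\ge\sigma/2)\,\psi(\lambda\sigma/2)$,
$$\Big|\frac{I(\lambda,\varepsilon)}{I(\lambda,0)}-1\Big|\le\frac{|\varepsilon|}s+\frac{\mu(\Delta<s)}{\mu(\Delta\ge\sigma/2)}.$$
Take $s=\sqrt{|\varepsilon|}$ and let $\varepsilon\to0$. $\square$

## Appendix B. Proofs of Section 2

**Proof of Proposition 3.** Let $U_1,U_2,\dots$ be the candidates. If $U_i$ is rejected, then there are distinct $j,l<i$ with
$$k\|U_i-U_j\|<f(U_l)-f(U_j)\le\Delta(U_j).$$
The unit ball has volume less than $6$ in every dimension. So for a given pair $j<i$, the event $k\|U_i-U_j\|<\Delta(U_j)$ has probability at most $6\int(\Delta/k)^d$. Summing over pairs gives the first bound.

A rejection also implies that two candidates are within distance $\sqrt{d/12}$, or that two of their values differ by more than $k\sqrt{d/12}$. We have $\mathbb E\|U_1-U_2\|^2=d/6$, so Hoeffding's inequality gives
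$$\mathbb P\big(\|U_1-U_2\|^2\le d/12\big)\le e^{-d/72}.$$
Write each uniform coordinate as the normal distribution function of a standard Gaussian variable. Then $f(U_1)-f(U_2)$ is a centered $(k/\sqrt\pi)$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration (Boucheron et al., 2013, Theorem 5.6), it exceeds $k\sqrt{d/12}$ with probability at most $e^{-\pi d/24}$. A union bound concludes. $\square$

**Proof of Lemma 4.** We may assume $2\Delta_Q<kr$, since otherwise the bound is negative. Fix $w$ with $\Delta_Q/k<w<r/2$. Let $A$ be the cube of side $r-2w$ concentric with $Q$, and set
$$y=\min_Qf+kw>\max_{\mathcal X}f,\qquad g(x)=\max\{f(x),\,y-k\,\mathrm{dist}(x,A)\}.$$
Then $g\in\mathrm{Lip}(k)$ and $\{g\ge y\}=A$.

If $x$ is not interior to $Q$, the segment from $x$ to its projection on $A$ meets $\partial Q$ at some point $z$. Hence $\mathrm{dist}(x,A)\ge\|x-z\|+w$, and
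$$y-k\,\mathrm{dist}(x,A)\le f(z)-k\|x-z\|\le f(x).$$
So $g=f$ outside the interior of $Q$. With the same internal randomness, the runs on $f$ and $g$ agree until they first visit this interior. The probability of a visit is therefore the same for both functions.

By dominance on $g$, this probability is at least $1-(1-a)^n\ge na-n^2a^2/2$, where $a=\mu(A)$. Use $r^d(1-2dw/r)\le a\le r^d$ and let $w$ decrease to $\Delta_Q/k$. $\square$

**Proof of Theorem 5.** Let $Z\subseteq\mathcal X$ be a cube with $\Delta_Z>0$. Set $\theta_Z=n(\Delta_Z/k)^d$ and $r_Z=(\Delta_Z/(kn))^{1/(d+1)}$, so that
$$\frac{\Delta_Z}{kr_Z}=nr_Z^d=\theta_Z^{\frac1{d+1}}.$$
If the side of $Z$ is at least $r_Z$, we can split $Z$ into equal cubes $Q$ with side in $[r_Z/2,r_Z]$. By Lemma 4, the expected number of evaluations in the interior of each of them is at least
$$n\mu(Q)\Big(1-5d\min\{1,\theta_Z\}^{\frac1{d+1}}\Big).\tag{3}$$

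*Part 1.* We may assume $5d\,\bar\theta_n^{1/(d+1)}<1$, since otherwise the bound is trivial. Then $r\le1$, and (3) applies with $Z=\mathcal X$. The cubes $Q$ which do not meet $S$ have total volume at least $1-\mu(S^r)$. Sum (3) over these cubes and subtract the result from $n$.

*Part 2.* By Lemma 14, there is an $\varepsilon>0$ such that $I(\lambda,\varepsilon)\le\frac65I(\lambda,0)$ for all $\lambda$. Partition $\mathcal X$ into equal cubes $Z$, of side $z$, on each of which $f$ varies by at most $\varepsilon$. Condition 1 gives $\Delta_Z>0$. Since $\Delta_Z/k\le\sqrt d$, we have $r_Z\le z$ whenever $n\ge n_0:=\sqrt d\,z^{-(d+1)}$. Summing (3) over all cubes, and using $\Delta_Z\le\Delta+\varepsilon$ on $Z$, we get
$$\mathbb EF_n\le5d\,n\,I(n^{1/d}/k,\varepsilon)\le6d\,\Phi_n.\qquad\square$$

**Proof of Corollary 6.** Let $m(S)$ be the expected number of evaluations in $S$ up to step $n$. Split a cube $Q$ into $\ell^d$ equal cubes and apply Lemma 4 to each. Letting $k\to\infty$ and then $\ell\to\infty$ gives $m(\mathrm{int}\,Q)\ge n\mu(Q)$. The total mass of $m$ is at most $n$. Hence equality holds for every dyadic cell, and the boundaries of these cells carry no mass. It follows that $m=n\mu$. $\square$

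## Appendix C. Proof of Proposition 7

Rescale $Q$ to $[0,1]^d$. Let $A=\{f\ge y\}$ and $a=\mu(A)=1-b$. The claim is trivial if $a=0$. It is also trivial if $a=1$, since the first point is uniform. So assume $0<a<1$.

Let $H$ be the set of points which raise an alarm. Since $y>M$ and $f\in\mathrm{Lip}(k)$,
$$\text{every point within distance }2^{1-J}\text{ of }A\text{ belongs to }H.\tag{4}$$
Write $\mu(H^c)=pb$, where $p\in[0,1]$, so that $\mu(H\setminus A)=(1-p)b$.

For a group of $t$ steps, call *ratio* the probability that they all miss $A$, divided by $b^t$. The ratios of independent groups multiply. We must show that every initial segment of the block has ratio at most one.

**Step 1: the sweeps.** Apply Lemma 12 to the densities of $A^c$ in the cells of level $j$. It shows that every initial segment of a sweep has ratio at most one. (A sweep at level $0$ is a single uniform point.)

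Suppose that $\vartheta_j\ge1/2$, which forces $j\ge1$. Then a complete sweep at level $j$ has ratio at most $(1+\kappa_ja/(6b))^{-1}$, where
$$\kappa_j=\frac{N_j(N_j-1)}{2^{jd}-1}\ge\min\{1,\,2^{2J-j(d+2)}\}\ge2^{-(j-j_0)(d+2)}.$$
The last inequality uses $j_0(d+2)\le2J$. The six sweeps of level $j$ together then have ratio at most
$$\Big(1+2^{-(j-j_0)(d+2)}\,\frac ab\Big)^{-1}.\tag{5}$$

**Step 2: the pair.** Its first point has ratio one. The cubes of the fine grid have volume $\nu=(d2^J)^{-d}$ and diameter at most $2^{-J}$. If the first point raises no alarm, its cube is disjoint from $A$ by (4). The second point then misses $A$ with probability $1-a/(1-\nu)\le b-a\nu$. Both points miss $A$ with probability at most $(1-p)b^2+pb(b-a\nu)$. The ratio of the pair is thus at most
$$1-\nu p\,\frac ab\le\Big(1+\nu p\,\frac ab\Big)^{-1}.\tag{6}$$

**Step 3: the watch.** We compare its first $t$ steps with $t$ independent uniform points. The two procedures differ in two situations only.

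The first is when the first alarm comes at a step $i$ with $N<i\le t-1$. A local move has length at most $2^{1-J}$, so by (4) it can reach $A$ only from $H$. Consequently,
$$\mathbb P(X\in H\setminus A,\ X'\notin A)=(1-p)b-\gamma ab.$$
With an independent uniform point in place of $X'$, this probability would be $(1-p)b^2$. The difference is $ab(1-p-\gamma)$. This value of $i$ therefore changes the probability of missing $A$ by
$$(pb)^{i-1}\cdot ab(1-p-\gamma)\cdot b^{t-i-1}.$$

The second situation is the free step, which adds $(pb)^{2N}a$ when $t=2N+1$. The ratio of the first $t$ steps of the watch is thus exactly $1+\beta_t\,a/b$, where
$$\beta_t=(1-p-\gamma)\sum_{i=N}^{t-2}p^i+p^{2N}\,\mathbf 1\{t=2N+1\}.$$
Dropping $\gamma$ and summing the geometric series gives $\beta_t\le p^N\le1$. Moreover,
$$N\gamma\ge2\quad\Longrightarrow\quad\beta_t\le p\,e^{-(N-1)\gamma/2}.\tag{7}$$
Indeed, if $p\le1-\gamma/2$, this follows from $\beta_t\le p^N$. Otherwise $1-p-\gamma\le-\gamma/2$. Then $\beta_t\le0$ for $t\le2N$, and $\beta_{2N+1}\le p^{2N}(1-N\gamma/2)\le0$.

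**Step 4: the gains pay for the watch.** Steps 1 and 2 settle the initial segments which end before the watch. For the others, it suffices to show that $\beta_t$ is at most the coefficient of $a/b$ in (6), or in (5) for some level with $\vartheta_j\ge1/2$. There are three cases.

*Case 1: $\vartheta_{j_0}\ge1/2$.* The coefficient in (5) at level $j_0$ equals $1$, and $\beta_t\le1$.

*Case 2: the first level $j\in\{j_0,\dots,J-1\}$ with $\vartheta_j\ge1/2$ is $j_0+i$, with $i\ge1$.* Lemma 13 at level $j-1$ gives $\gamma\ge2^i/(8dR)$. Hence
$$\frac{(N-1)\gamma}2\ge\frac32\,d^2\,2^i\ge3d^2i\ge(d+2)i.$$
In particular $N\gamma\ge2$. By (7), $\beta_t\le2^{-i(d+2)}$, which is the coefficient in (5) at level $j$.

*Case 3: there is no such level.* Lemma 13 at level $J-1$ gives $\gamma\ge1/(8d)$, so $(N-1)\gamma/2\ge\frac32d^2R$ and $N\gamma\ge2$. Since $j_0\le2J/3$, we have $J\ln2\le3\ln R\le1.2R$. Therefore
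$$\ln(1/\nu)=d(\ln d+J\ln2)\le dR\,(d+0.2)\le\tfrac32d^2R.$$
By (7), $\beta_t\le\nu p$, which is the coefficient in (6). $\square$

## Appendix D. Proofs of Section 4

**Proof of Proposition 8.** Fix $f\in\mathrm{Lip}(k)$ and $y$, and let $b=\mu(f<y)$. FreeLIPO is a succession of stages and runs of uniform points, all with deterministic durations. It suffices to show that, given any past in which $y$ has not been reached, the first $t$ steps of a stage stay below $y$ with probability at most $b^t$.

Given such a past, the family of cubes is fixed and $M<y$. Let $Z_i$ be the region in which the auxiliary point $U$ of step $i$ falls. It is either one of the cubes or the complement of their union. Write $b(Z)$ for the density of $\{f<y\}$ in a region $Z$.

Given $Z_1,\dots,Z_t$, the stage consists of independent blocks, initial segments of blocks, and uniform points of the complement. By Proposition 7, it stays below $y$ with conditional probability at most $\prod_{i\le t}b(Z_i)$. The $Z_i$ are independent and $\mathbb E\,b(Z_i)=b$, which gives the bound $b^t$. $\square$

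In the remaining proofs, $n\ge12$ and $t$ is the largest power of two not exceeding $n/6$. Then $t>n/12$, and the epoch with parameter $t$ ends before step $n$. We only count the free steps of this epoch.

**Proof of Theorem 9.** Put $\tau=t/(1056d^3)$ and $\lambda=\tau^{1/d}/k$. We have $\tau\ge n/B$ with $B=12672d^3$, and $B^{1/(d+1)}$ is bounded by an absolute constant. Hence
$$\Phi_\tau\ge B^{-\frac{d+2}{d+1}}\Phi_n\ge c\,d^{-3}\Phi_n.\tag{8}$$
Since $\Phi_n\le n$, taking $\Phi^\star$ large makes both $t$ and $\Phi_\tau$ as large as we wish.

*Step 1: the pilot.* By Lemma 14, fix $\varepsilon>0$ such that $I(\cdot,-2\varepsilon)\ge\frac12I(\cdot,0)$. Let $G$ be the event that
$$f\le UB\le f+\varepsilon/2\ \text{ on }\mathcal X\qquad\text{and}\qquad M\ge\max f-\varepsilon/2.$$
The first inequality holds as soon as $2\hat k\ge k_f$. Also, $UB(x)\le f(x)+3k_f\min_i\|x-X_i\|$. Thus $G$ holds whenever the pilot is dense enough in $\mathcal X$. It follows that $\mathbb P(G)\to1$ as $t\to\infty$, at a rate which does not involve $k$. We condition on a pilot satisfying $G$.

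*Step 2: counting affordable cubes.* Partition $\mathcal X$ into equal cubes $Z$, of side $z$, on each of which $f$ varies by at most $\varepsilon$. Keep those for which $\eta_Z:=\Delta_Z-2\varepsilon>0$. This finite family depends only on $f$, and $UB\le M-\eta_Z$ on each such $Z$.

For a cube $Q\subseteq Z$ of side $r$, let $J\ge1$ be the smallest integer with $kr2^{1-J}\le\eta_Z$. Then $2^J\le4\max\{1,kr/\eta_Z\}$. By (1), the pair $(Q,J)$ is affordable if
$$\tau r^d\ge\max\{1,kr/\eta_Z\}^{\frac d{d+2}},$$
which is equivalent to
$$r^{-d}\le\rho_Z:=\tau\,\psi(\lambda\eta_Z).$$

We have $\rho_Z\ge(\eta_Z/\sigma)\,\tau\psi(\lambda\sigma)\ge(\eta_Z/\sigma)\Phi_\tau$. So for $\Phi^\star$ large enough, each $Z$ splits into $\lfloor z\rho_Z^{1/d}\rfloor^d\ge z^d\rho_Z/2$ affordable cubes. Since $\eta_Z\ge\Delta-2\varepsilon$ on $Z$, the family chosen by the algorithm has cardinality
$$m\ge\tfrac12\,\tau\,I(\lambda,-2\varepsilon)\ge\tfrac14\Phi_\tau.$$

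*Step 3: counting free steps.* Since $f\le UB$, no alarm can occur in an affordable pair. Each cube of the family which receives at least $T_J$ steps therefore yields a free step.

The number of steps received by a cube is binomial with mean at least $2T_J\ge16$. By Chebyshev's inequality, it is below $T_J$ with probability at most $1/4$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so these $m$ events have nonpositive covariances. The number of cubes which yield a free step thus has mean at least $3m/4$ and variance at most $m/4$. It is at least $m/2\ge\Phi_\tau/8$ with probability at least $1-4/m$.

For $\Phi^\star$ large enough, $\mathbb P(G^c)+16/\Phi_\tau\le\delta$, and (8) concludes the proof. $\square$

**Proof of Corollary 10.** We have
$$\Phi_n\ge\mu(\Delta\ge\sigma/2)\;n\,\min\big\{1,\,n(\sigma/2k)^d\big\}^{\frac1{d+1}}.$$
At the stated budget, with $C_{f,\delta}$ large enough, this exceeds both $\Phi^\star$ and $d^3m/c$. Theorem 9 gives the first claim.

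For affine $f$, a guest evaluates the maximizer within $d+2$ evaluations, which gives the upper bound $O(k^{d/(d+2)})$. Conversely, apply the first part of Theorem 5 with $S=\{x^\star\}$. Since $n\mu(S^r)\le2^d\bar\theta_n^{1/(d+1)}$, the maximizer is evaluated with probability at most
$$(2^d+5d)\,n^{\frac{d+2}{d+1}}(\sigma/k)^{\frac d{d+1}}.$$
This is less than $1/2$ unless $n=\Omega(k^{d/(d+2)})$. $\square$

**Proof of Theorem 11.** Note that $K\ge1$. Let $q=(10^6d^4K)^{-1}$, and let $s$ be the smallest number with $\mu(\Delta\le s)\ge q$. Then $\mu(\Delta<s)\le q$. By Condition 2, the set $\{\Delta\le s\}$ lies in a cube of side $2s/c_1$, so $s\ge c_1q^{1/d}/2$.

*Step 1: the pilot.* Let $\alpha=1-1/(2d)$. By concavity, the homothety with center $x^\star$ and ratio $\alpha$ maps $\{\Delta\le s\}$ into $\{\Delta\le\alpha s\}$. The latter set thus has measure at least $\alpha^dq\ge q/2$. With probability at least $1-e^{-tq/2}$, the pilot gives $M\ge\max f-\alpha s$. We condition on such a pilot.

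*Step 2: a resolution at which alarms are rare.* Let $J$ be the smallest integer with $2^{1-J}\le q^{1/d}/(4dK)$. Then $k2^{1-J}\le s/(2d)$. In the global stage at resolution $J$, an alarm therefore requires $\Delta<s$, which has probability at most $q$ at a uniform point.

Since $2^J\le16dKq^{-1/d}$, we have $J\le C\ln(2dK)$. Moreover, (1) gives
$$qT_J\le2112\,d^3(dK)^{\frac d{d+2}}q^{\frac{d+1}{d+2}}\le2112\cdot10^{-4}\,d^{\frac2{d+2}}\le\frac12,$$
where we used $d^{2/(d+2)}\le2$. The complete blocks of this stage thus yield free steps independently, each with probability at least $1/2$.

*Step 3: counting free steps.* The number of complete blocks is
$$m=\Big\lfloor\frac t{J(J+1)T_J}\Big\rfloor\ge\Big\lfloor\frac{qt}{J^2}\Big\rfloor.$$
Choose the constant in $\Lambda$ so that $\Lambda\ge192J^2/q$. For $n\ge\Lambda$, we get $m\ge8n/\Lambda$ and $tq/2\ge n/\Lambda$. By Hoeffding's inequality, at least $m/4$ blocks yield a free step, except with probability $e^{-m/8}$. Hence $F_n\ge n/\Lambda$ with probability at least $1-2e^{-n/\Lambda}$.

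*Step 4: the guest.* Its $i$-th run costs at most $2^iD$ evaluations, where $D=Cd^2\ln(2d)$, so its first $i$ runs cost less than $2^{i+1}D$. If $F_n\ge4D$, it completes a run with $2^i\ge F_n/(4D)$, and the error is at most $\sigma2^{-F_n/(4D)}$. Otherwise, the error is at most $\sigma$. In both cases it is at most $2\sigma\,2^{-F_n/(4D)}$, and the bound follows from $F_n\ge n/\Lambda$. $\square$
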